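\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{{\mathbb C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{Counting the Limit Points of a Support Based Algorithm\\ for the Pseudospectral Abscissa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The support based algorithm of Mengi, like the other methods in use for large matrices, looks for a locally
rightmost point of the $\epsilon$-pseudospectrum. We ask how many such points there can be. For $n\times n$
matrices the largest possible number lies between $n^2/500$ and $n^2$, and in our examples every one of the
points attracts the algorithm. A single random scalar removes a factor of $n$. If an arbitrary matrix is
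multiplied by a random complex number, then the expected count is $O(m)$, where $m\leq n$ is the degree of the
minimal polynomial. The constant does not depend on $\epsilon$, on the norm of the matrix, or on its departure
from normality. The order $m$ is optimal, and no bound in terms of $m$ holds if only the modulus or only the
argument of the scalar is random. The main tool is an area integral estimate for the cube of the resolvent.
We also treat the pseudospectral radius.
\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ and $\epsilon>0$. Write $\sigma(z)$ for the smallest singular value of $A-zI$, and
$\Lambda_\epsilon(A):=\{z\in\C \;|\; \sigma(z)\leq\epsilon\}$ for the $\epsilon$-pseudospectrum. The
$\epsilon$-pseudospectral abscissa is the optimal value of
\begin{equation}\label{eq:problem}
	{\rm maximize}\;\;\; \re z \qquad {\rm subject\;\;to}\;\;\; \sigma(z)\leq\epsilon .
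\end{equation}
This is the main example in the work of Mengi \cite{Mengi2013} on linear objectives under an eigenvalue
constraint. His algorithm uses a quadratic support function to inscribe a disk in $\Lambda_\epsilon(A)$, moves to
the rightmost point of the disk, and repeats. Every non-degenerate local maximizer of (\ref{eq:problem}) attracts
this iteration. Hence the number
\[
	N(A,\epsilon) \;:=\; \text{number of local maximizers of (\ref{eq:problem})}
\]
measures how many different answers the algorithm can return. In \cite{Mengi2013} the iteration is started at an
eigenvalue, and for a normal matrix each local maximizer does come from an eigenvalue, so that
$N(A,\epsilon)\leq n$. Is a linear bound true in general?

We show that it is false in the worst case, and true after a very small amount of randomization. First,
\begin{equation}\label{eq:intro_worst}
	\frac{n^2}{500}\;\leq\;\max_{A\in\C^{n\times n},\;\epsilon>0} N(A,\epsilon)\;\leq\; n^2
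\end{equation}
(Theorem \ref{thm:worst}). So $n$ runs, one from each eigenvalue, may visit only a vanishing fraction of the
attracting maximizers. Second, let $m$ be the degree of the minimal polynomial of $A$, and let $\zeta$ be uniformly
distributed in the disk $|\zeta-1|\leq\eta$, where $0<\eta\leq1$. Then, for every $A$ and every $\epsilon$,
\begin{equation}\label{eq:intro_smooth}
	{\mathbb E}\,N(\zeta A,\epsilon)\;\leq\; C\,m/\eta^2
\end{equation}
(Theorem \ref{thm:smoothed}). Here and below $C$ denotes an absolute constant that may change from line to line,
and $\|\cdot\|$ is the 2-norm. Multiplication by $\zeta$ only rotates the objective and rescales $\epsilon$. It
leaves the eigenvectors and the Jordan structure as they are. The bound rests on the inequality
\begin{equation}\label{eq:intro_integral}
	\int_{\{\sigma\geq\epsilon\}}\left\|(A-zI)^{-3}\right\|\,d^2z\;\leq\;\frac{C\,m}{\epsilon},
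\end{equation}
where $d^2z$ is the area measure (Theorem \ref{thm:cube}).

The criss-cross algorithm \cite{Burke2003} solves (\ref{eq:problem}) globally, but is too expensive for large
matrices. The methods designed for large matrices \cite{Guglielmi2011, Kressner2014, Ahmed2025} are local, and
Ahmed and Mengi \cite{Ahmed2025} construct initial points to reduce the risk of reaching a wrong maximizer. It is
classical that $\Lambda_\epsilon(A)$ has at most $n$ components \cite{Trefethen2005}, and its boundary is a
piecewise smooth subset of an algebraic curve \cite{Boulton2008}. The upper bound in (\ref{eq:intro_worst}) is a
B\'ezout count on this curve. Pal and Yakubovich \cite{Pal2017} showed that pseudospectra of nilpotent matrices can
take essentially arbitrary shapes, without an estimate of the size of the matrix. We know of no earlier
determination of the order of $N(A,\epsilon)$. The closest relative of (\ref{eq:intro_smooth}) that we know is due
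to Lerario and Lundberg \cite{Lerario2016}, who found that a random rational lemniscate is tangent to the radial
directions at a linear number of points on average. In their model all of the coefficients are random.

Several of our tools are borrowed. Counting features of level curves, on average over the level, by an integral of
second derivatives is an idea used by Polterovich and Sodin \cite{Polterovich2007}. For scalar rational functions
on a disk, the analogue of (\ref{eq:intro_integral}) goes back to Peller \cite{Peller1980}. We follow Dyn'kin
\cite{Dynkin1997} in representing a rational function as the Cauchy transform of the $\bar\partial$-derivative of a
bounded extension, and we use a pointwise Hardy inequality in the style of Haj{\l}asz \cite{Hajlasz1999}. The
additional difficulty in (\ref{eq:intro_integral}) is that the domain depends on $A$, may be multiply connected,
and has no uniform regularity.

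Section \ref{sec:fixed} recalls the iteration and sets up a way of locating maximizers that is stable under
perturbations. Section \ref{sec:worst} proves (\ref{eq:intro_worst}). Section \ref{sec:sec_der} proves
(\ref{eq:intro_integral}), and Section \ref{sec:curvature} derives (\ref{eq:intro_smooth}) from it. In Section
\ref{sec:cases} we show that both parameters in $\zeta$ are needed, and we turn to the pseudospectral radius.

\section{Support Functions and Fixed Points}\label{sec:fixed}

We write $z=x+iy$ and identify gradients with complex numbers. For a unit vector $v$ let $\rho_v:=v^\ast Av$. Then
\begin{equation}\label{eq:min_formula}
	\sigma(z)^2=\min_{\|v\|=1}\|(A-zI)v\|^2=\min_{\|v\|=1}\left(|z-\rho_v|^2+\|Av-\rho_vv\|^2\right).
\end{equation}
If $v$ attains the minimum at $z_0$, then
\begin{equation}\label{eq:support}
	\sigma(z)^2\;\leq\;\sigma(z_0)^2+|z-\rho_v|^2-|z_0-\rho_v|^2\qquad\forall z\in\C .
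\end{equation}
This is the support function of \cite[Section 6]{Mengi2013}. For $z_0\in\Lambda_\epsilon(A)$, the points where the
right-hand side is at most $\epsilon^2$ form a disk inside $\Lambda_\epsilon(A)$, and the next iterate is the
rightmost point of this disk. Put $\lambda:=\sigma^2-\epsilon^2$. Where the smallest singular value is simple we
have $\nabla\lambda(z)=2(z-\rho_v)$, so the iteration map is
\[
	\Phi(z)=z-\tfrac12\nabla\lambda(z)+\sqrt{\tfrac14|\nabla\lambda(z)|^2-\lambda(z)} .
\]

We call $(A,\epsilon)$ \emph{regular} if the smallest singular value of $A-zI$ is simple for every $z\in\C$, and
$\epsilon$ is a regular value of $\sigma$. In that case $\sigma^2$ is real analytic, and the boundary of
$\Lambda_\epsilon(A)$ is a finite union of disjoint analytic Jordan curves. A local maximizer for a regular pair
satisfies $\sigma_x>0$, $\sigma_y=0$ and $\sigma_{yy}\geq0$. We call it \emph{non-degenerate} if $\sigma_{yy}>0$.
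Part \textbf{(ii)} of the next lemma is the planar case of the Jacobian calculation in
\cite[Section 4]{Mengi2013}.

\begin{lemma}\label{lemma:generic}
The following hold:
\begin{enumerate}
\item[\bf (i)] The regular pairs all of whose local maximizers are non-degenerate are dense in
$\C^{n\times n}\times(0,\infty)$;
\item[\bf (ii)] If $z_\ast$ is a non-degenerate local maximizer, then the iteration converges to $z_\ast$ from every
feasible point in a neighborhood of $z_\ast$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(i)} Hermitian matrices with a repeated eigenvalue form a semialgebraic set of real dimension $n^2-3$. By
the polar decomposition, the matrices $X$ with a repeated singular value form a semialgebraic set of dimension at
most $2n^2-3$. The matrices $X+zI$ then fill a set of dimension at most $2n^2-1$. For $A$ outside this set, Sard's
theorem shows that $(A,\epsilon)$ is regular for almost every $\epsilon$. By Sard's theorem again, almost every
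$e^{i\theta}$ is a regular value of the outward unit normal map of the boundary. For such $\theta$, the boundary of
$\Lambda_\epsilon(e^{-i\theta}A)$ has non-zero curvature wherever its normal is $1$.

\textbf{(ii)} At $z_\ast$ we have $\lambda=\lambda_y=0$ and $\lambda_x>0$. Thus $\Phi$ is analytic near $z_\ast$, it
fixes $z_\ast$, and its Jacobian there is
\[
	\begin{bmatrix} 0&0\\ -\lambda_{xy}/2 & 1-\lambda_{yy}/2\end{bmatrix}.
\]
We have $\lambda_{yy}>0$ by non-degeneracy and $\lambda_{yy}\leq2$ by (\ref{eq:support}). So the spectral radius is
less than one.
\end{proof}

Let $g,h$ be continuous real functions on a closed rectangle $Q$. We say that $Q$ is a \emph{trap} for $(g,h)$ if
there is a $z_0\in Q$ such that
\[
	h(z_0)>0,\qquad\text{and}\qquad g(z)<g(z_0)\;\;\text{ for all } z\in\partial Q \text{ with } h(z)\geq0 .
\]
Only the sign of $h$ matters in this definition.

\begin{lemma}[Traps]\label{lemma:trap}
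The following hold:
\begin{enumerate}
\item[\bf (i)] The interior of a trap for $(g,h)$ contains a local maximizer of $g$ over $\{h\geq0\}$;
\item[\bf (ii)] The pairs $(g,h)$ for which $Q$ is a trap form an open set in the uniform norm on $Q$;
\item[\bf (iii)] If $N(A,\epsilon)\geq k$, then there are $k$ disjoint traps for $(\re z,\epsilon'-\sigma)$ for some
$\epsilon'>\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maximum of $g$ over the compact set $Q\cap\{h\geq0\}$ is at least $g(z_0)$, so it is not attained on
$\partial Q$. This gives \textbf{(i)}. The second condition in the definition says that the continuous function
$\max\{-h,\,g(z_0)-g\}$ is positive on the compact set $\partial Q$. This gives \textbf{(ii)}.

For \textbf{(iii)}, consider the polynomial
\begin{equation}\label{eq:P}
	P(x,y):=\det\left[(A-zI)^\ast(A-zI)-\epsilon^2I\right],
\end{equation}
which is monic of degree $2n$ in $y$. Let $z_0=x_0+iy_0$ be a local maximizer. Feasible points $x_0+iy$ close to
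$z_0$ are local maximizers too, so they satisfy $\sigma=\epsilon$ and $P(x_0,y)=0$. There are finitely many of them,
hence $z_0$ is a strict local maximizer. If $Q$ is a small square centered at $z_0$, then $\sigma>\epsilon$ on the
compact set $\{z\in\partial Q\;|\;\re z\geq x_0\}$. So $Q$ is a trap for $(\re z,\epsilon'-\sigma)$ whenever
$\epsilon'$ is slightly larger than $\epsilon$.
\end{proof}

\section{The Worst Case}\label{sec:worst}

Our examples come from lemniscates, which are limits of pseudospectra of highly non-normal matrices (compare
\cite{Toh1994}). We need this fact in the following form.

\begin{lemma}\label{lemma:realize}
Let $B_1,\dots,B_k$ be square matrices of size at least two, and let $r_j(z)$ be the top right entry of
$(B_j-zI)^{-1}$. There are matrices $A_M$, similar to $B_1\oplus\dots\oplus B_k$, such that
\[
	M^{-2}\,\|(A_M-zI)^{-1}\|\;\rightarrow\;\max_j|r_j(z)|\qquad\text{as } M\rightarrow\infty,
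\]
uniformly on every compact set that contains no eigenvalue.
\end{lemma}
\begin{proof}
Replace each $B_j$ by $DB_jD^{-1}$, where $D={\rm diag}(M,1,\dots,1,M^{-1})$ and $M\geq1$. This multiplies the top
right entry of its resolvent by $M^2$, and every other entry by at most $M$.
\end{proof}

The function $e^y\cos x$ vanishes on many vertical lines. We add a very small harmonic term that makes each of these
lines oscillate many times. Taylor polynomials converge so fast that a degree proportional to the side of a square
reproduces all of the oscillations inside the square.

\begin{lemma}\label{lemma:many}
For every $n$ there are $A\in\C^{n\times n}$ and $\epsilon>0$ such that $(\re z,\epsilon-\sigma)$ has at least
$n^2/500$ traps with disjoint interiors.
\end{lemma}
\begin{proof}
If $n\leq500$, take a diagonal matrix with $n$ well separated eigenvalues and use part \textbf{(iii)} of Lemma
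\ref{lemma:trap}. Suppose $n>500$, and set
\[
	L:=n/6.4,\qquad \delta:=\tfrac12e^{-2L},\qquad \beta:=\tfrac12e^{-3L},\qquad H(z):=e^{-iz}+\delta e^{z}.
\]
Then $\re H=e^y\cos x+\delta e^x\cos y$. For integers $j,k$ let $x_j:=\pi/2+2\pi j$ and $y_k:=2\pi k$, and consider
those rectangles
\[
	Q_{jk}:=[x_j-1,\;x_j+\pi/2]\times[y_k-\pi,\;y_k+\pi]
\]
that lie in the square $S:=[-L,L]^2$. Their interiors are disjoint, and there are at least
$(L/\pi-2)^2\geq n^2/500$ of them. On such a rectangle we have
\begin{align*}
	\re H&=\delta e^{x_j}\geq\beta &&\text{at } z_0:=x_j+iy_k,\\
	\re H&\leq-\delta e^{x}\leq-\beta &&\text{on the horizontal sides, for } x\geq x_j,\\
	\re H&\leq-e^{-L}+\delta e^{L}\leq-\beta &&\text{on the right side.}
\end{align*}
Consequently $Q_{jk}$ is a trap for $(\re z,h)$ whenever $h$ is continuous and $|h-\re H|<\beta$ on $S$.

Let $p$ be the Taylor polynomial of $H$ at $0$ of order $n$. Its degree is exactly $n$, since $\delta<1$. On $S$ we
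have $|z|\leq\sqrt2L\leq n/2$, and therefore
\[
	|H-p|\;\leq\;2\sum_{\ell>n}\frac{|z|^\ell}{\ell!}\;\leq\;2\,\frac{(\sqrt2L)^n}{n!}
	\;\leq\;2\left(\frac{\sqrt2\,e}{6.4}\right)^{n}\;\leq\;2e^{-n/2}\;<\;\tfrac12e^{-15n/32}=\beta .
\]
So the rectangles are traps for $(\re z,\re p)$.

For small $t>0$ the polynomial $\chi:=1-tp$ has no zero in $S$, and $(1/|\chi|-1)/t\rightarrow\re p$ uniformly on
$S$ as $t\rightarrow0$. By Lemma \ref{lemma:trap} we can fix $t$ so that the rectangles are traps for
$(\re z,1/|\chi|-1)$. Let $a$ be the leading coefficient of $\chi$. Let $B$ be the $n\times n$ upper bidiagonal
matrix with the roots of $\chi$ on the diagonal and ones above it. The top right entry of $(B-zI)^{-1}$ has modulus
$|a|/|\chi(z)|$. Take $A=A_M$ from Lemma \ref{lemma:realize}, and $\epsilon=1/(|a|M^2)$. Then
$\epsilon/\sigma\rightarrow1/|\chi|$ uniformly on $S$. For large $M$ the rectangles are traps for
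$(\re z,\epsilon/\sigma-1)$, and $\epsilon/\sigma-1$ has the sign of $\epsilon-\sigma$.
\end{proof}

\begin{theorem}[Worst-Case Count]\label{thm:worst}
For every $n$ the following hold:
\begin{enumerate}
\item[\bf (i)] $N(A,\epsilon)\leq n^2$ for all $A\in\C^{n\times n}$ and $\epsilon>0$;
\item[\bf (ii)] There is a regular pair $(A,\epsilon)$ with $A\in\C^{n\times n}$ and $N(A,\epsilon)\geq n^2/500$,
such that each local maximizer is the limit of the iteration for a non-empty open set of initial points.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\epsilon-\sigma$ depends continuously on $(A,\epsilon)$ in the uniform norm, so traps survive small
changes of the pair. Part \textbf{(ii)} therefore follows from Lemmas \ref{lemma:many}, \ref{lemma:trap} and
\ref{lemma:generic}. For the same reason, by part \textbf{(iii)} of Lemma \ref{lemma:trap}, it suffices to prove
\textbf{(i)} for regular pairs.

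On each boundary curve the function $x$ is analytic and non-constant, so its local maxima and local minima
alternate. Every local maximizer of (\ref{eq:problem}) is one of these maxima. Hence the boundary has at least
$2N(A,\epsilon)$ points with a vertical tangent. Near such a point, the polynomial $P$ of (\ref{eq:P}) equals
$\sigma^2-\epsilon^2$ times a non-vanishing analytic function. So $P=P_y=0$ and $P_x\neq0$ at the point.

Each of these points is an isolated solution of $P=P_y=0$ in $\C^2$. Indeed, the complex zero set of $P$ is locally
a graph $x=\xi(y)$, where $\xi$ is not constant because $P$ is monic in $y$, and $P_y=-P_x\,\xi'$ on this graph. In
the variables $z=x+iy$ and $w=x-iy$ we have
\[
	P=\det\left[(A^\ast-wI)(A-zI)-\epsilon^2I\right],\qquad P_y=i(P_z-P_w).
\]
Both polynomials have degree at most $n$ in $z$ and at most $n$ in $w$. By B\'ezout's theorem on
${\mathbb P}^1\times{\mathbb P}^1$, two such polynomials have at most $2n^2$ isolated common zeros
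\cite[Section 8.4]{Sommese2005}.
\end{proof}

\section{Estimation of Second Derivatives in the Mean}\label{sec:sec_der}

In this section
\[
	R(z):=(A-zI)^{-1},\qquad f:=\|R\|=1/\sigma,\qquad u:=\log f ,
\]
and $m$ is the degree of the minimal polynomial of $A$. Off the spectrum, $f$ and $u$ are locally Lipschitz and
subharmonic, and $R''=2R^3$.

Our aim is to bound the integral of the Hessian of $f$. Both (\ref{eq:support}) and the semiconvexity theorem of
\cite[Theorem 2.9]{Pal2017} give the lower bound $-Cf^3I$ for this Hessian. That is too weak for us. For a
$2\times2$ nilpotent matrix of large norm $M$, the integral of $f^3$ over $\{\sigma\geq1\}$ is of order $M$. We
shall replace $\|R\|^3$ with $\|R^3\|$, whose integral is bounded in terms of $m$ alone.

For real $a$ define
\[
	\varphi_a:=\min\{1,\max\{0,u-a\}\},
\]
with the value $1$ on the spectrum. This function is Lipschitz, has compact support, and equals $1$ near the
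spectrum.

\begin{lemma}\label{lemma:energy}
For every real $a$ the following hold:
\begin{enumerate}
\item[\bf (i)] $\int_\C|\nabla\varphi_a|^2\,d^2z\leq2\pi m$;
\item[\bf (ii)] The bounded open set $\{\sigma<e^{-a}\}$ has at most $m$ components.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be the minimal polynomial. Then $\chi R$ is a matrix polynomial, so $u+\log|\chi|$ is subharmonic on
$\C$. Thus $\Delta u$ is a positive measure minus point masses at the eigenvalues of total weight $2\pi m$. Testing
against $\varphi_a$, which is justified by mollification, gives
\[
	\int|\nabla\varphi_a|^2\,d^2z=\int\nabla u\cdot\nabla\varphi_a\,d^2z=-\int\varphi_a\,d(\Delta u)\leq2\pi m .
\]
For \textbf{(ii)}, a component without an eigenvalue would violate the maximum principle for $u$. There are at most
$m$ distinct eigenvalues.
\end{proof}

Let ${\mathcal M}g(z)$ be the Hardy--Littlewood maximal function, that is, the supremum of the averages of $|g|$
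over the disks $D(z,r)$. We use the classical bound $\|{\mathcal M}g\|_{L^2}\leq C\|g\|_{L^2}$. Summing over dyadic
annuli gives, for $g\geq0$ and $\delta>0$,
\begin{equation}\label{eq:dyadic}
	\int_{|w-z|\geq\delta}\frac{g(w)}{|z-w|^3}\,d^2w\leq\frac{C}{\delta}\,{\mathcal M}g(z),\qquad
	\int_{|w-z|<2\delta}\frac{g(w)}{|z-w|}\,d^2w\leq C\delta\,{\mathcal M}g(z).
\end{equation}
The next lemma is a simple case of a pointwise Hardy inequality \cite{Hajlasz1999}. We give its short proof.

\begin{lemma}\label{lemma:hardy}
Let $\varphi:\C\rightarrow[0,1]$ be Lipschitz, with $\varphi(z)=0$ and $\varphi=1$ on a compact connected set $E$.
If $\delta:=\dist(z,E)$ is less than the diameter of $E$, then $1/\delta\leq C\,{\mathcal M}|\nabla\varphi|(z)$.
\end{lemma}
\begin{proof}
Choose $p\in E$ with $|p-z|=\delta$. Let $D:=D(p,\delta/2)$ and $B:=D(z,2\delta)\supset D$, and let $\varphi_D$ be
the average of $\varphi$ over $D$. Some point of $E$ lies outside $D$, so $E$ meets every circle $|w-p|=t$ with
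$0<t<\delta/2$. On almost every such circle, $1-\varphi$ is at most the integral of $|\nabla\varphi|$ along the
circle. Integrating over the circle and then over $t$ yields
\[
	\int_D(1-\varphi)\leq\pi\delta\int_D|\nabla\varphi|,\qquad\text{hence}\qquad
	1-\varphi_D\leq C\delta\,{\mathcal M}|\nabla\varphi|(z).
\]
Next, integrate $\nabla\varphi$ along the segments from $z$ to the points of $D$, and use polar coordinates about
$z$. Together with (\ref{eq:dyadic}) this gives
\[
	\varphi_D=\varphi_D-\varphi(z)\;\leq\;\frac{(2\delta)^2}{2\,{\rm area}(D)}
	\int_B\frac{|\nabla\varphi(w)|}{|z-w|}\,d^2w\;\leq\; C\delta\,{\mathcal M}|\nabla\varphi|(z).
\]
Add the two estimates.
\end{proof}

\begin{theorem}[Cube of the Resolvent]\label{thm:cube}
For every $A\in\C^{n\times n}$ and every $\epsilon>0$,
\[
	\int_{\{\sigma\geq\epsilon\}}\|R(z)^3\|\,d^2z\;\leq\;\frac{C\,m}{\epsilon}.
\]
\end{theorem}
\begin{proof}
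Replacing $A$ with $A/\epsilon$, we may assume $\epsilon=1$. Let $G:=\{\sigma\geq1\}$ and $U:=\{\sigma<1/e\}$. Denote
the components of $U$ by $U_1,\dots,U_k$ and their diameters by $d_1,\dots,d_k$. Lemma \ref{lemma:energy} gives
$k\leq m$. Note that $\varphi_0=0$ on $G$ and $\varphi_0=1$ on $\overline U$, while $\varphi_1=0$ outside $U$. Put
$g:=|\nabla\varphi_1|$.

The function $F:=(1-\varphi_1)R$, extended by zero to the spectrum, is Lipschitz. It equals $R$ outside $U$ and
tends to zero at infinity. Almost everywhere $\bar\partial F=-R\,\bar\partial\varphi_1$, and this vanishes almost
everywhere outside the subset $\{1<u<2\}$ of $U$. Hence $\|\bar\partial F\|\leq e^2g/2$, and the Cauchy--Pompeiu
formula reads
\[
	F(z)=\frac1\pi\int_U\frac{\bar\partial F(w)}{z-w}\,d^2w .
\]
The set $G$ does not meet $\overline U$, so we may differentiate twice at its points. We obtain
\begin{equation}\label{eq:cauchy}
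	\|R(z)^3\|\;\leq\;C\sum_{j=1}^kI_j(z)\quad\forall z\in G,\qquad\text{where}\quad
	I_j(z):=\int_{U_j}\frac{g(w)}{|z-w|^3}\,d^2w .
\end{equation}
Call $U_j$ \emph{far} from $z$ if $\dist(z,U_j)\geq d_j$, and \emph{near} to $z$ otherwise. We integrate the two
kinds of terms separately.

For the far terms, Fubini's theorem and the bound ${\rm area}(U_j)\leq\pi d_j^2$ give
\[
	\int_{\{\dist(z,U_j)\geq d_j\}}I_j(z)\,d^2z\;\leq\;\frac{2\pi}{d_j}\int_{U_j}g
	\;\leq\;2\pi^{3/2}\,\|g\|_{L^2(U_j)} .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lemma:energy}, the sum over $j$ is at most
$2\pi^{3/2}\sqrt k\,\|g\|_{L^2}\leq Cm$.

Now fix a $z\in G$ that has a near component, and let $\delta>0$ be the least distance from $z$ to a near
component. All near components lie in $\{|w-z|\geq\delta\}$. The closure of the closest one is a compact connected
set of diameter greater than $\delta$ on which $\varphi_0=1$. So (\ref{eq:dyadic}) and Lemma \ref{lemma:hardy} imply
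\[
	\sum_{U_j\text{ near to }z}I_j(z)\;\leq\;\frac C\delta\,{\mathcal M}g(z)
	\;\leq\;C\,{\mathcal M}|\nabla\varphi_0|(z)\;{\mathcal M}|\nabla\varphi_1|(z).
\]
The integral of the right-hand side is at most $C\|\nabla\varphi_0\|_{L^2}\|\nabla\varphi_1\|_{L^2}\leq Cm$, again
by Lemma \ref{lemma:energy}. The theorem follows from (\ref{eq:cauchy}).
\end{proof}

Since $\sigma$ is semialgebraic, we can fix a closed semialgebraic set $\Sigma$ of dimension at most one that
contains the spectrum, and outside which $\sigma$ is real analytic. For this and the other standard facts about
semialgebraic sets used below, see \cite{Bochnak1998}. To pass from $R^3$ to the Hessian of $f$ we use a harmonic
support function in place of the quadratic one.

\begin{theorem}\label{thm:hessian}
For every $A\in\C^{n\times n}$ and every $\epsilon>0$,
\[
	\int_{\{\sigma\geq\epsilon\}\setminus\Sigma}\|\nabla^2f\|\,d^2z\;\leq\;\frac{C\,m}{\epsilon}.
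\]
\end{theorem}
\begin{proof}
Again we may assume $\epsilon=1$. Given $z_0\notin\Sigma$, choose unit vectors $v_1,v_2$ with
$v_1^\ast R(z_0)v_2=f(z_0)$. Then $f(z)\geq\re\,(v_1^\ast R(z)v_2)$, with equality at $z_0$. Hence both eigenvalues
of $\nabla^2f(z_0)$ are at least $-\|R''(z_0)\|$. Their sum is $\Delta f(z_0)\geq0$, so
\begin{equation}\label{eq:pointwise}
	\|\nabla^2f\|\;\leq\;\Delta f+2\|R^3\|\qquad\text{on }\C\setminus\Sigma .
\end{equation}

It remains to integrate $\Delta f$. Off the spectrum, the distributional Laplacian of $f$ is a positive measure.
Test it against $(1-\varphi_0)\theta_r$, where $\theta_r$ is a cutoff with values in $[0,1]$ that equals $1$ for
$|z|\leq r$, vanishes for $|z|\geq2r$, and satisfies $|\nabla\theta_r|\leq1/r$. Since
$|\nabla f|\leq\|R'\|=O(|z|^{-2})$ at infinity, the term containing $\nabla\theta_r$ is $O(1/r)$. Letting
$r\rightarrow\infty$ we find
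\[
	\int_{\{\sigma\geq1\}\setminus\Sigma}\Delta f\,d^2z\;\leq\;\int\nabla\varphi_0\cdot\nabla f\,d^2z
	\;=\;\int f\,|\nabla\varphi_0|^2\,d^2z\;\leq\;2\pi e\,m .
\]
Combine this with (\ref{eq:pointwise}) and Theorem \ref{thm:cube}.
\end{proof}

\section{A Curvature View: The Smoothed Count}\label{sec:curvature}

Averaging the number of maximizers over the direction of the objective leads to the total curvature of the boundary.
We first dispose of the points where the boundary is not smooth. Call a level $t>0$ \emph{ordinary} if
$\Sigma\cap\{\sigma=t\}$ is finite, and $\{\sigma=t\}$ contains no point at which $\sigma$ is differentiable with
zero gradient.

\begin{lemma}\label{lemma:ordinary}
All but finitely many levels are ordinary. If $t$ is ordinary and $\sigma(z_0)=t$, then $z_0$ lies on the boundary
of a disk of positive radius contained in $\Lambda_t(A)$.
\end{lemma}
\begin{proof}
A semialgebraic function on a set of dimension at most one has only finitely many infinite fibers. The points where
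$\sigma$ is differentiable with zero gradient form a semialgebraic set. This set is a finite union of connected
smooth manifolds, and $\sigma$ is constant on each of them. This proves the first assertion.

Suppose $\rho_v=z_0$ for every $v$ that attains the minimum in (\ref{eq:min_formula}) at $z_0$. By Danskin's
formula for the directional derivatives of a minimum, all directional derivatives of $\sigma^2$ vanish at $z_0$.
Since $\sigma$ is Lipschitz and $\sigma(z_0)>0$, it is then differentiable at $z_0$ with zero gradient, which is
excluded. So $\rho_v\neq z_0$ for some minimizing $v$, and (\ref{eq:support}) shows that the disk
$|z-\rho_v|\leq|z_0-\rho_v|$ lies in $\Lambda_t(A)$.
\end{proof}

For ordinary $t$, the set $\Gamma_t:=\{\sigma=t\}\setminus\Sigma$ is a smooth curve with outward unit normal
$\nu:=\nabla\sigma/|\nabla\sigma|$. If $\tau$ is a unit tangent, then its curvature is
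$\kappa=-\tau^T(\nabla^2f)\tau/|\nabla f|$, with the sign that is positive where $\Lambda_t(A)$ is convex. Let
\[
	K(t):=\int_{\Gamma_t}|\kappa|\,ds .
\]

\begin{theorem}[Total Curvature]\label{thm:curvature}
For every $A\in\C^{n\times n}$ and every $\epsilon>0$,
\[
	\int_\epsilon^\infty K(t)\,\frac{dt}{t^2}\;\leq\;\frac{C\,m}{\epsilon}.
\]
In particular, the average of $K(t)$ over $t\in[\epsilon,2\epsilon]$ is at most $Cm$.
\end{theorem}
\begin{proof}
Substitute $a=1/t$, and apply the coarea formula to $f$ on $\C\setminus\Sigma$. This gives
\[
	\int_0^{1/\epsilon}K(1/a)\,da=\int_{\{\sigma\geq\epsilon,\;\nabla f\neq0\}\setminus\Sigma}|\kappa|\,|\nabla f|\,d^2z
	\;\leq\;\int_{\{\sigma\geq\epsilon\}\setminus\Sigma}\|\nabla^2f\|\,d^2z .
\]
Now use Theorem \ref{thm:hessian}.
\end{proof}

\begin{theorem}[Smoothed Count]\label{thm:smoothed}
Let $A\in\C^{n\times n}$ have a minimal polynomial of degree $m$. Let $\epsilon>0$ and $0<\eta\leq1$, and let $\zeta$
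be uniformly distributed in the disk $|\zeta-1|\leq\eta$. Then
\[
	{\mathbb E}\,N(\zeta A,\epsilon)\;\leq\;C\,m/\eta^2 .
\]
\end{theorem}
\begin{proof}
The number $N(e^{-i\theta}A,t)$ counts the local maximizers of $\re\,(e^{-i\theta}z)$ over $\Lambda_t(A)$, all of
which satisfy $\sigma=t$. Let $t$ be ordinary. By Lemma \ref{lemma:ordinary}, each of the finitely many points of
$\Sigma\cap\{\sigma=t\}$ is such a maximizer for at most one direction, namely the outward normal of its inscribed
disk. A maximizer on $\Gamma_t$ satisfies $\nu=e^{i\theta}$. The map $\nu$ from $\Gamma_t$ to the unit circle has
speed $|\kappa|$, so the area formula gives
\[
	\int_0^{2\pi}N(e^{-i\theta}A,t)\,d\theta\;\leq\;K(t).
\]
For $\zeta=re^{-i\theta}$ we have $N(\zeta A,\epsilon)=N(e^{-i\theta}A,\epsilon/r)$. This function of $\zeta$ is
semialgebraic, hence measurable. By Theorem \ref{thm:curvature},
\[
	\int_{|\zeta|\leq2}N(\zeta A,\epsilon)\,d^2\zeta\;\leq\;2\int_0^2K(\epsilon/r)\,dr
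	\;=\;2\epsilon\int_{\epsilon/2}^\infty K(t)\,\frac{dt}{t^2}\;\leq\;Cm .
\]
Divide by $\pi\eta^2$.
\end{proof}

\noindent
The order $m$ cannot be improved. A normal matrix with $m$ distinct eigenvalues at mutual distances greater than
$4\epsilon$ has $N(\zeta A,\epsilon)=m$ whenever $|\zeta-1|\leq1/2$.

For almost every $A$ the proof gives more. If the smallest singular value is simple everywhere, then we can take
$\Sigma$ to be the spectrum. At an ordinary level, the fixed points of $\Phi$ are exactly the boundary points with
$\nu=1$, and these are the points counted by the area formula. So the bound $Cm/\eta^2$ holds for the expected number
of all fixed points of the iteration, whether they are maximizers or not.

\section{Case Studies: Nilpotent Matrices and the Pseudospectral Radius}\label{sec:cases}

\textbf{Nilpotent Matrices:}
By Theorem \ref{thm:smoothed}, matrices with $A^4=0$ have a bounded smoothed count, however large their size. We now
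show that this fails if $\zeta$ is confined to the unit circle or to the real line.

\begin{theorem}[Both Averages Are Needed]\label{thm:both}
There is an absolute constant $c>1$ such that the following hold for every positive integer $k$:
\begin{enumerate}
\item[\bf (i)] There are $A$ with $A^4=0$ and $\epsilon>0$ such that $N(e^{-i\theta}A,\epsilon)\geq k$ for all
$|\theta|\leq\pi/12$;
\item[\bf (ii)] There are $A$ with $A^4=0$ and $\epsilon>0$ such that $N(A,t)\geq k$ for all
$t\in[\epsilon,c\,\epsilon]$.
\end{enumerate}
\end{theorem}
\begin{proof}
For
\[
	B=\begin{bmatrix}0&1&0&-a_0\\0&0&-a_2&-a_1\\0&0&0&1\\0&0&0&0\end{bmatrix},
\]
the top right entry of $(B-zI)^{-1}$ is $(a_0z^2+a_1z+a_2)/z^4$. Let ${\mathcal R}$ be the space of these
functions. At any point $z\neq0$, a unique member of ${\mathcal R}$ has a prescribed value, first derivative and
second derivative, and it depends continuously on these data and on the point. By Lemma \ref{lemma:realize}, the
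maximum of finitely many moduli of members of ${\mathcal R}$ is a limit of functions $M^{-2}/\sigma$ for matrices
with $A^4=0$, uniformly near $z=1$. We shall also use a consequence of part \textbf{(ii)} of Lemma \ref{lemma:trap}.
If $Q$ is a trap for every pair in a compact family, then it remains one for all pairs uniformly close to the
family.

\textbf{(i)} For $j=1,\dots,k$ let $w_j:=j-ij$ and $p_j(w):=-\frac i2(w-w_j)^2-\frac1{100}$, and put
$h:=\max_j\re p_j$. Write $w-w_j=X+iY$, and let $Q_j$ be the square $-1/2\leq X,Y\leq0$. On $Q_j$ we have
$\re p_j=XY-1/100$. For $\ell\neq j$ we have
\[
	\re p_\ell=(X+j-\ell)(Y+\ell-j)-1/100<0 .
\]
So $h$ has the sign of $XY-1/100$ on $Q_j$. Let $\theta\in[\pi/6,\pi/3]$. A point of $\partial Q_j$ with $h\geq0$ has
$X=-1/2$ or $Y=-1/2$, so $X\cos\theta+Y\sin\theta\leq-1/4$ there. At $X=Y=-1/8$ we have $h>0$ and
$X\cos\theta+Y\sin\theta\geq-\sqrt2/8>-1/4$. Thus $Q_1,\dots,Q_k$ are disjoint traps for
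$(\re\,(e^{-i\theta}w),h)$.

For $s>0$ let $r_j\in{\mathcal R}$ agree to second order at $z=1$ with the quadratic $1+s^2p_j((z-1)/s)$. The
coefficients of this quadratic stay bounded as $s\rightarrow0$, so $r_j(1+sw)=1+s^2p_j(w)+O(s^3)$ for bounded $w$.
Hence
\[
	s^{-2}\Big(\max_j|r_j(1+sw)|-1\Big)\;\rightarrow\; h(w)
\]
uniformly on the squares. Fix a small $s$, and then a large $M$ in Lemma \ref{lemma:realize}. With
$\epsilon=M^{-2}$, the squares $1+sQ_j$ are traps for $(\re\,(e^{-i\theta}z),\epsilon-\sigma)$ for all
$\theta\in[\pi/6,\pi/3]$. Finally replace $A$ with $e^{-i\pi/4}A$.

\textbf{(ii)} In this part write $z=1+x+iy$ and $a=1+x_a+iy_a$, and let $W(x):=x^2-x$. Let $r_a\in{\mathcal R}$ agree
to second order at $z=a$ with
\[
	\exp\left(W(x_a)+W'(x_a)(z-a)+\tfrac12(z-a)^2\right).
\]
Then $\log|r_a(z)|=W(x)-\frac12|z-a|^2+O(|z-a|^3)$, uniformly for $z$ and $a$ near $1$. So there is an absolute
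constant $s\in(0,1/4)$ such that, for $z$ and $a$ in the square $T:=\{|x|,|y|\leq s\}$, we have $r_a(z)\neq0$ and
\[
	\log|r_a(z)|\;\leq\;W(x)-\tfrac14|z-a|^2,\qquad\text{with equality at } z=a .
\]
Cut $T$ into $k$ horizontal strips $Q_j$ of height $2d$, where $d=s/k$. Let $E$ be the union of their horizontal
midlines, and let $h:=\max_{a\in E}\log|r_a|$. Then $h\leq W(x)$ on $T$, with equality on $E$, and
$h\leq W(x)-d^2/4$ on the horizontal sides of the strips.

Let $|x_0|\leq s/2$. Since $W$ is strictly decreasing on $[-s,s]$, every point of $\partial Q_j$ with $h\geq W(x_0)$
has $x<x_0$. These points form a compact set, so they all lie to the left of some point of the midline with $x<x_0$.
At that point $h>W(x_0)$. Thus each $Q_j$ is a trap for $(\re z,h-\ell)$, for every $\ell$ in the interval
$[W(s/2),W(-s/2)]$, which has length $s$. Replace $E$ with a sufficiently dense finite subset, and take $M$ large in
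Lemma \ref{lemma:realize}. The strips are then traps for $(\re z,\,M^{-2}e^{-\ell}-\sigma)$ for all these $\ell$.
This proves the claim with $c=e^s$.
\end{proof}

\vskip 2ex

\noindent
\textbf{Pseudospectral Radius:}
The second example in \cite{Mengi2013} maximizes $|z|$ over $\Lambda_\epsilon(A)$. Let $N^\circ(A,\epsilon)$ be the
number of local maximizers of this problem. It may be infinite, since the pseudospectrum may be a disk centered at
the origin. A rotation has no effect on $N^\circ$, so a random shift takes its place.

\begin{theorem}\label{thm:radius}
The following hold:
\begin{enumerate}
\item[\bf (i)] For every $n$ there is a non-empty open set of pairs $(A,\epsilon)$ with $A\in\C^{n\times n}$ and
$N^\circ(A,\epsilon)\geq n^2/500$;
\item[\bf (ii)] Let $A$ and $\epsilon>0$ be arbitrary, and let $r\geq\|A\|+2\epsilon$. If $a$ and $t$ are independent
and uniformly distributed in the disk $|a|\leq r$ and in $[\epsilon,2\epsilon]$, respectively, then
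${\mathbb E}\,N^\circ(A-aI,t)\leq Cm$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(i)} As $b\rightarrow+\infty$, the function $|z+b|-b$ tends to $\re z$ uniformly on bounded sets. For large
$b$, the traps of Lemma \ref{lemma:many} are therefore traps for $(|z+b|,\epsilon-\sigma)$. So $(A+bI,\epsilon)$ and
all nearby pairs have the stated property.

\textbf{(ii)} We count the local maximizers $z$ of $|z-a|$ over $\Lambda_t(A)$, a set contained in the disk
$|z|\leq r$. Let $t$ be ordinary. If $z\in\Sigma$, then $a$ lies on the line through $z$ and the center of the disk
in Lemma \ref{lemma:ordinary}. These finitely many lines have zero area. If $z\in\Gamma_t$, then the first and second
order optimality conditions give $a=z-s\,\nu(z)$ with $0<s\leq2r$ and $s\,\kappa(z)\geq1$. At such $(z,s)$ the
Jacobian of the map $(z,s)\mapsto z-s\,\nu(z)$ has modulus $s\kappa-1\leq s|\kappa|$. By the area formula,
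\[
	\int_{|a|\leq r}N^\circ(A-aI,t)\,d^2a\;\leq\;\int_{\Gamma_t}\int_0^{2r}s\,|\kappa|\;=\;2r^2K(t).
\]
Divide by $\pi r^2$, average over $t$, and apply Theorem \ref{thm:curvature}.
\end{proof}

\section{Conclusion}

The number of points to which the support based algorithm can converge is not governed by the number of eigenvalues.
A pseudospectrum of an $n\times n$ matrix can have on the order of $n^2$ locally rightmost points, all of them
attracting, and this order is the largest possible. Such configurations are fragile, because the total curvature of
the smooth part of the boundary is, on average over the level, linear in the degree of the minimal polynomial. The
counts are properties of the problem itself, so they bear on every local method for the pseudospectral abscissa.

Two questions remain open. We have not optimized the constant $1/500$, and we do not know the best constant in
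Theorem \ref{thm:worst}. Also, the matrices in Theorem \ref{thm:both} grow in size with $k$. That theorem therefore
does not decide whether a random rotation alone, or a random level alone, gives an expected count that is linear in
$n$.

\end{document}
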